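# Distributed Convex Learning Needs Superlinear Communication per Worker, for Every Compression Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression methods aim to train a $d$-dimensional model while each worker exchanges little more than the $\tilde O(d)$ bits needed to describe it. For well-conditioned least squares this is possible: $n$ workers and a server need only $\tilde O(nd+d^2)$ bits in total. We prove that it is impossible for convex learning in general. Every randomized server–worker protocol that finds a linear classifier for data with margin $1/\mathrm{poly}(d)$ exchanges $\tilde\Omega(nd^{13/12})$ bits. The bound allows arbitrary compressors, any number of rounds and unlimited computation, and it holds when $n$ is an arbitrarily large polynomial in $d$. It extends to well-conditioned linear programming and to smooth, strongly convex logistic regression. Hence none of these problems has a protocol with $\tilde O(nd+\mathrm{poly}(d))$ bits. The main tool is a two-party indistinguishability theorem for real matrix products, proved by a commutator argument.

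## 1 Introduction

In distributed learning, a server trains a model on data held by $n$ workers, and communication is often the main cost. A large literature reduces this cost by sparsification, quantization, error feedback and variance reduction. A recent example is Byz-DM21 (Li, Liu and Yi, 2026), which compresses the workers' messages while tolerating Byzantine workers. Like most such methods, it sends the full model back to every worker in every round. Bidirectional methods compress that direction too (Gruntkowska et al., 2023; Begunov and Tyurin, 2026).

The optimality of these methods is usually measured against lower bounds for linear-span algorithms with a prescribed class of compressors (Huang et al., 2022; He et al., 2023). Those bounds do not say how many bits the learning problem itself requires. The difference matters most when workers are numerous. Ghadiri et al. (2024) solve well-conditioned least squares to high accuracy with $\tilde O(nd+d^2)$ bits, counting both directions. Once $n\ge d$, the whole computation costs about as much as sending each worker one vector.

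It is natural to ask whether other convex losses behave in the same way:

*With sufficiently many workers, do $\tilde O(d)$ bits per worker suffice for convex learning?*

The known results leave this open. Cutting planes use $\tilde O(d^2)$ bits per worker. For well-conditioned linear programs, Ghadiri et al. (2024) reduce this to $\tilde O(d^{3/2})$. At logarithmic word length, the unconditional randomized lower bounds that we know for convex local losses do not exceed $\tilde O(nd+d^2)$ (Tsitsiklis and Luo, 1987; Vempala et al., 2020; Alistarh and Korhonen, 2021; Ghadiri et al., 2024).

We show that the answer is no. Our contributions are the following.

- **A superlinear bound.** Linear classification with margin $d^{-10}$ requires $\tilde\Omega(nd^{13/12})$ bits (Theorem 3.1). To our knowledge, this is the first randomized lower bound for convex local losses in which the coefficient of $n$ is polynomially larger than $d$.
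- **Consequences.** The same bound holds for well-conditioned linear programs and for regularized logistic regression with polynomial condition number (Theorem 3.4). Both are therefore polynomially harder than least squares. Excusing $B$ workers, as a robust method may, weakens the bound by only a factor $\tilde O(B+1)$.
- **The cost of the downlink.** With free broadcast, the same classification problem needs only $\tilde O(nd+d^2)$ bits. Counting only the workers' messages can thus underestimate the communication by a polynomial factor.
- **A two-party theorem.** Even after a long conversation, testing one newly named column of a matrix product for a planted entry costs a fresh message of nearly full length (Theorem 4.1).

We do not claim that the exponent $13/12$ is tight.

**Table 1.** Total bits for randomized protocols with logarithmic word length. Upper bounds assume polynomially bounded conditioning.

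| Source | Problem | Links | Bound |
|---|---|---|---|
| Alistarh and Korhonen (2021) | quadratic losses | private | $\tilde\Omega(nd)$ |
| Vempala et al. (2020) | exact linear systems | private | $\tilde\Omega(nd+d^2)$ |
| Ghadiri et al. (2024) | least squares | private | $\tilde O(nd+d^2)$ |
| Ghadiri et al. (2024) | linear programs, standard form | private | $\tilde O(nd^{3/2}+d^2)$ |
| Cutting planes | classification | private | $\tilde O(nd^2)$ |
| Cutting planes | classification | free broadcast | $\tilde O(nd+d^2)$ |
| **This work** | classification, linear inequalities, logistic regression | private | $\tilde\Omega(nd^{13/12})$ |

## 2 Preliminaries

A server is joined to each of $n$ workers by a private link. We use the standard coordinator model.

**Definition 2.1 (Protocol).** In each step, the server uses everything it has seen to choose a worker, and either sends it one bit or requests one bit. The *record* of a link is its sequence of steps, a string over four symbols (two directions and two bit values). A requested bit is a function of the worker's data, its record and shared random coins. At the end, the server outputs $\hat x\in\mathbb R^d$. The *cost* is the maximum total number of steps.

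Worker $i$ holds a set $\mathcal D_i$ of examples. We absorb each label into the sign of its example.

**Assumption 2.2 (Well-conditioned separable data).** Each $\mathcal D_i$ consists of at most $2d$ nonzero vectors in $\mathbb Z^d$, with entries of magnitude at most $d^7$. Some unit vector $x$ satisfies $\langle\xi,x\rangle\ge d^{-10}\|\xi\|$ for every example $\xi$.

**Definition 2.3 (Separation).** A protocol *separates* if, on every input satisfying Assumption 2.2, its output satisfies $\langle\xi,\hat x\rangle>0$ for all examples with probability at least $2/3$.

Logarithms are natural, and tildes hide powers of $\log(nd)$. Matrices carry the Frobenius norm and inner product. We write $\gamma$ for the standard Gaussian measure in any dimension, and $P^\perp=I-P$ for an orthogonal projection $P$. The symbols TV, KL, $I$ and $H$ denote total variation, relative entropy, mutual information and entropy.

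## 3 A Superlinear Lower Bound

### 3.1 The Hard Instance

Let $C_0\ge1$ be the constant in Theorem 4.1, and let $c_1>0$ be a sufficiently small absolute constant. Put $\mathcal L=\log(nd)$, $N=n-1$ and

$$
k=\Big\lfloor \frac{c_1d^{1/12}}{\mathcal L^{1/4}}\Big\rfloor,\quad
\beta=\frac1{40k},\quad
s=\frac{\beta}{12\sqrt{k\mathcal L}},\quad
m=\Big\lceil\frac{80C_0k^2}{s^2}\Big\rceil,\quad
p=d-m-1. \tag{1}
$$

Draw the following independently:

- standard Gaussian matrices $W,U_1,\dots,U_N\in\mathbb R^{p\times m}$;
- matrices $G_i,G_i'\in\mathbb R^{m\times m}$ with independent $\mathcal N(0,s^2)$ entries, for $i\in[N]$;
- uniform indices $\pi_0,\dots,\pi_k,j_1,\dots,j_k\in[m]$ and uniform signs $\epsilon_1,\dots,\epsilon_k$;
- a uniform sequence of distinct workers $i_1,\dots,i_k\in[N]$, called the *holders*.

Define the *spikes* $S_l=\frac12e_{j_l}(e_{\pi_{l-1}}-e_{\pi_l})^\top$. Let $M_{i_l}=\epsilon_lS_l$, and let $M_i=0$ for all other workers. Set

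$$
A_i=M_i+G_i+G_i'-U_i^\top W. \tag{2}
$$

A tilde on a matrix means that its entries are rounded to the nearest multiple of $d^{-4}$ and clipped to $[-d^2,d^2]$.

Write the classifier as $x=(x_0,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^p$. We specify each example by its inequality $\langle\xi,x\rangle>0$. Worker $i\le N$ holds

$$
d^4x_0\pm40kd^4\big(\tilde A_iy+\tilde U_i^\top z\big)_j>0\qquad(j\in[m]). \tag{3}
$$

Worker $n$ holds, for all $t\in[m]$ and $a\in[p]$,

$$
my_t+x_0>0,\quad (k+2)x_0-\sum_{r}y_r>0,\quad 2y_{\pi_0}-x_0>0,\quad x_0\pm d^4(z-\tilde Wy)_a>0. \tag{4}
$$

Appendix B explains the design.

### 3.2 Lower Bound for Linear Classification

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds whenever $d\ge C\log^3(nd)$ and $n\ge d^{1/12}$. Every protocol that separates has cost at least*

$$
c\,\frac{n\,d^{13/12}}{\log^{1/4}(nd)}.
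$$

The proof is in Appendix E. Taking $n=d^K$ for a large constant $K$ rules out every bound of the form $\tilde O(nd+\mathrm{poly}(d))$.

The theorem also applies to linear programming. Under Assumption 2.2, the polytope

$$
\{x:\ \|x\|_\infty\le3d^{10},\ \langle\xi,x\rangle\ge1\text{ for all examples }\xi\}
$$

contains a unit ball. Any point that violates its constraints by less than $1$ separates the data. So the lower bound holds with polynomial inner and outer radii, $O(d)$ constraints per worker and $O(\log d)$-bit coefficients.

**Remark 3.2 (Free broadcast).** The separating vectors in the unit ball contain a ball of radius $d^{-10}/3$. The center-of-gravity method therefore needs $O(d\log d)$ cuts. If every message is visible to everyone, all parties can compute the current center. One cut then costs $n$ violation flags and one violated example. The total is $\tilde O(nd+d^2)$, so Theorem 3.1 separates the two communication models polynomially.

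A method that tolerates $B$ Byzantine workers may disregard the data of $B$ workers. The lower bound survives this relaxation, even when every worker is honest.

**Corollary 3.3.** *Suppose the output need only classify correctly the examples of all but $B$ workers. If $n'=\lfloor n/(B+1)\rfloor$ and $d$ satisfy the conditions of Theorem 3.1, then the cost is $\tilde\Omega(n'd^{13/12})$.*

### 3.3 Lower Bound for Smooth Strongly Convex Problems

Consider $f=\frac1n\sum_if_i$, where

$$
f_i(x)=\frac1{2d}\sum_{\xi\in\mathcal D_i}\log\big(1+e^{-\langle\xi,x\rangle/\|\xi\|}\big)+\frac\mu2\|x\|^2,
\qquad \mu=\frac1{8nd^{21}\log^2(16nd)}.
$$

Each $f_i$ is $1$-smooth and $\mu$-strongly convex.

**Theorem 3.4.** *Let $n,d$ be as in Theorem 3.1, and let $\varepsilon=1/(24nd)$. Suppose that, on all data satisfying Assumption 2.2, a protocol guarantees*

$$
\mathbb E[f(\hat x)-\min f]\le\varepsilon
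\qquad\text{or}\qquad
\mathbb E\|\nabla f(\hat x)\|^2\le2\mu\varepsilon.
$$

*Then its cost is at least $c\,nd^{13/12}/\log^{1/4}(nd)$.*

Both the condition number and $1/\varepsilon$ are polynomial in $n$ and $d$. For least squares in this range, $\tilde O(nd+d^2)$ bits suffice (Ghadiri et al., 2024, Theorem 1.8).

## 4 Hiding a Spike on a Single Link

The proof of Theorem 3.1 rests on the following two-party experiment. Fix integers $m,p\ge1$ and a real number $s\in(0,1]$. Let $\varphi$ be the density of an $m\times m$ matrix with independent $\mathcal N(0,s^2)$ entries, and put

$$
q=\lfloor p/1000\rfloor,\qquad J=m^2\log(1+p/s^2).
$$

Draw independently $U,W\sim\gamma$ in $\mathbb R^{p\times m}$, $G,G'\sim\varphi$, and uniform $j,\pi,\pi'\in[m]$. Set

$$
A=G+G'-U^\top W,\qquad \theta=(\pi,\pi'),\qquad v=\tfrac12(e_\pi-e_{\pi'}),\qquad S=e_jv^\top .
$$

Alice holds $(W,A)$ and private coins. Bob holds $(U,A)$ and is deterministic. They communicate as server and worker in two phases, and Alice decides when each phase ends.

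1. The first phase may have any bounded length. Its record is $\Pi_1$.
2. Alice is then told $\theta$. At most $q$ further steps follow, with record $\Pi_2$.

Write $\Pi=(\Pi_1,\Pi_2)$, and let $|\Pi|$ be its number of steps. Let $\mathcal U=\mathcal U(A,\Pi)$ be the set of matrices $U$ consistent with Bob's answers. For a matrix $M$, define

$$
\ell_M(A,\Pi)=\int_{\mathcal U}(\varphi*\varphi)(A+U^\top W-M)\,\gamma(dU),
\qquad
\Lambda=\frac{\ell_S+\ell_{-S}}{2\ell_0}. \tag{5}
$$

No spike is present in this experiment. The quantity $\Lambda$ is the likelihood ratio of Alice's view under the alternative that $\pm S$ was added to $A$.

**Theorem 4.1.** *There is an absolute constant $C_0\ge1$ such that every such protocol satisfies*

$$
\mathbb E(1-\Lambda)_+\le C_0\left(\sqrt{\frac Jp}+\frac{J+\mathbb E|\Pi|}{s^2mp}\right).
$$

The proof is in Appendix D. The left side is the total variation distance between Alice's views with and without the spike. When $s^2m$ is large, the first phase may be much longer than $p$ bits and still cannot prepare a cheap test.

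## 5 Conclusion

For convex learning over private links, no compression scheme reduces the cost per worker to $\tilde O(d)$ bits, even with polynomially many workers. This already fails for linear classification and logistic regression, although it holds for least squares. The optimal exponent remains open. We prove that it is at least $13/12$, while interior-point methods achieve $3/2$ for well-conditioned linear programs.

## A Related Work

**Bit complexity.** The closest works are Vempala et al. (2020) and Ghadiri et al. (2024). They separate linear programming from linear systems through the cost of testing feasibility. In particular, Ghadiri et al. prove an $\Omega(ndL)$ bound for word length $L$ under a restriction on rounds. Li, Lin and Woodruff (2023) prove $\Omega(nd^2)$ for regression when the data matrix is additively shared. In that model the objective is not a sum of local convex losses. Distributed classification was studied by Balcan et al. (2012), Daumé et al. (2012) and Braverman et al. (2021).

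**Origins of the construction.** Chains of difference terms are classical in oracle and round lower bounds (Nesterov, 2004; Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). Hiding a large entry among small ones is the idea behind the gap-$\ell_\infty$ problem (Bar-Yossef et al., 2004). Isolating one random worker follows Phillips et al. (2012). Using inner products to make communication behave like queries is inspired by lifting theorems (Göös et al., 2017; Chattopadhyay et al., 2021). Here the inner products are real and their approximate values are public, so we need a different argument.

**Origins of the proof tools.** Conditioning on a prefix of one input and a suffix of the other comes from the literature on disjointness that follows Razborov (1992). Rao and Yehudayoff (2022) use opposite orderings to prove anticoncentration of inner products. Lemma D.1 is a Gaussian form of the lemma of Chang (2002), with an entropy proof in the spirit of Impagliazzo et al. (2014). The auxiliary height in Lemma D.3 is borrowed from slice sampling (Neal, 2003).

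## B Intuition Behind the Lower Bound

Normalize $x_0=1$. The constraints (4) force $z\approx Wy$, so (3) requires the entries of $(M_i+G_i+G_i')y$ to be small. The spike of holder $i_l$ then forces $y_{\pi_l}\approx y_{\pi_{l-1}}$. Since $y_{\pi_0}$ is large and $\|y\|_1$ is bounded, every solution points to the end $\pi_k$ of the hidden path.

Suppose the server knows $\pi_{l-1}$. It can test a worker by sending it column $\pi_{l-1}$ of $W$, at a cost of about $d$ bits. Finding the next holder takes about $n$ tests, and there are $k$ levels. The noise prevents the server from testing too many columns at once. Theorem 4.1 shows that other uses of the links do not help either.

To see why, split $U^\top W=\sum_au_aw_a^\top$ at a random index $a$. Reveal Bob's rows before $a$ and Alice's rows after $a$. The sum over the later rows is then private to Bob. Either party can resample its own row $a$ and compensate in its private partial sum, almost without changing the joint law. These two operations do not commute. Their commutator shifts Bob's partial sum by

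$$
(u_a-u_a')(w_a-w_a')^\top.
$$

Bob's likelihood is therefore nearly invariant under such shifts. Fourier analysis extends this invariance to the spike, except for its component in a few directions that the conversation has constrained. The Gaussian noise absorbs that component.

## C Useful Facts

We use the chain rules for KL and mutual information, convexity of KL, and the following standard facts.

**(F1)** For probability laws $\alpha,\lambda$, we have $\mathrm{TV}(\alpha,\lambda)\le\sqrt{\mathrm{KL}(\alpha\|\lambda)/2}$. For bounded $g$, we have $\mathbb E_\alpha g\le\mathrm{KL}(\alpha\|\lambda)+\log\mathbb E_\lambda e^g$.

**(F2)** The affinity $\mathrm{BC}(\alpha,\lambda)=\int\sqrt{d\alpha\,d\lambda}$ satisfies $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$.

**(F3)** Communication does not increase the mutual information between two inputs: $I(X;Y\mid\Pi)\le I(X;Y)$. Indeed, if a message $M$ is a function of $X$, then $I(X;Y\mid M)=I(X;Y)-I(M;Y)$. Apply this to each message, conditionally on the earlier ones.

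**(F4)** For real $t$ and a positive integer $r$, we have $1-\cos t\le2\min(1,t^2)$ and $1-\cos rt\le r^2(1-\cos t)$.

## D Missing Proofs for a Single Link

### D.1 Supporting Lemmas

Write $\hat\alpha(\omega)=\mathbb E_{u\sim\alpha}e^{i\langle\omega,u\rangle}$.

**Lemma D.1 (Few constrained directions).** *For every law $\alpha$ on $\mathbb R^m$, there is an orthogonal projection $P$ of rank at most $32\,\mathrm{KL}(\alpha\|\gamma)$ with the following property. Whenever $\mathrm{TV}(\alpha',\alpha)\le1/8$,*

$$
1-|\hat\alpha'(\omega)|\ge\tfrac1{42}\min(1,\|P^\perp\omega\|^2)\qquad\text{for all }\omega.
$$

*Proof.* Fix an enumeration of $\mathbb Q^m$. Repeatedly select the first vector $\omega_i$ that has $|\hat\alpha(\omega_i)|>1/2$ and lies at distance greater than $2$ from the span of those already selected. The process stops after some $r\le m$ selections. Let $P$ project onto their span. This choice is measurable in $\alpha$.

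Choose phases $t_i$ so that $X_i=\cos(\langle\omega_i,u\rangle-t_i)$ has $\alpha$-mean greater than $1/2$. Under $\gamma$, condition on the projection of $u$ onto the span of the earlier vectors. The conditional mean of $X_i$ is then at most $e^{-2}<1/4$. Hoeffding's lemma gives

$$
\log\mathbb E_\gamma\exp\Big(\tfrac14\sum_iX_i\Big)\le\frac r{16}+\frac r{32}.
$$

By (F1), $\mathrm{KL}(\alpha\|\gamma)\ge r/8-3r/32=r/32$.

If $\|P^\perp\omega\|\ge2$, continuity gives $|\hat\alpha(\omega)|\le1/2$, and hence $|\hat\alpha'(\omega)|\le3/4$. For any $\omega$ with $P^\perp\omega\ne0$, put

$$
r'=\lceil2/\|P^\perp\omega\|\rceil\le3/\min(1,\|P^\perp\omega\|).
$$

Applying (F4) to the difference of two independent samples from $\alpha'$ gives

$$
\tfrac7{16}\le1-|\hat\alpha'(r'\omega)|^2\le r'^2\big(1-|\hat\alpha'(\omega)|^2\big)\le2r'^2\big(1-|\hat\alpha'(\omega)|\big).
$$

The claim follows because $7/288>1/42$. ∎

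Let $u_a,w_a\in\mathbb R^m$ be the rows of $U,W$, and put

$$
\Omega_a=(\theta,A,\Pi,U_{<a},W_{>a}).
$$

Let $\rho=\gamma(\cdot\mid\mathcal U)$. Let $\rho_a$ be the law of row $a$ under $\rho$, given that the earlier rows equal $U_{<a}$. We also need five conditional laws from the experiment itself:

$$
\begin{aligned}
\alpha_a&=\mathrm{law}(u_a\mid\Omega_a),&
\alpha_a^+&=\mathrm{law}(u_a\mid\Omega_a,W,G),\\
\lambda_a&=\mathrm{law}(w_a\mid\theta,A,\Pi,W_{>a}),&
\lambda_a^+&=\mathrm{law}(w_a\mid\Omega_a,U,G'),\\
\bar\lambda_a&=\mathrm{law}(w_a\mid A,\Pi_1,W_{>a}).
\end{aligned}
$$

**Lemma D.2 (Information bounds).**

1. $\sum_a\mathbb E\,\mathrm{KL}(\alpha_a^+\|\rho_a)\le J$.
2. $\sum_a\mathbb E\,\mathrm{KL}(\lambda_a^+\|\lambda_a)\le J$.
3. *Both $\sum_a\mathbb E\,\mathrm{KL}(\alpha_a\|\gamma)$ and $\sum_a\mathbb E\,\mathrm{KL}(\bar\lambda_a\|\gamma)$ are at most $J+(\mathbb E|\Pi|+2)\log5$.*

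*Proof.* Each entry of $U^\top W$ has variance $p$. The Gaussian maximum-entropy bound therefore gives

$$
I(U;\theta,W,G,A)=I(U;G'-U^\top W\mid W)\le J,
\qquad I(W;U,G',A)\le J. \tag{6}
$$

For part 1, write $X=(\theta,W,G,A)$. The probability of a record factors as

$$
\Pr[\Pi\mid X,U]=g_\Pi(X)\mathbf 1_{\mathcal U}(U),
$$

where $g_\Pi$ accounts for Alice's choices. Consequently,

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U\mid X,\Pi)\,\|\,\rho\big)
=I(U;X)-\mathbb E\log\frac{\Pr[U\in\mathcal U\mid X]}{\gamma(\mathcal U)}.
$$

In the numerator, the set $\mathcal U$ is held fixed. For fixed $X$, both $g_\Pi\Pr[U\in\mathcal U\mid X]$ and $g_\Pi\gamma(\mathcal U)$ are probability distributions on records. The subtracted term is their expected relative entropy, so it is nonnegative. Now use (6) and the chain rule over increasing $a$.

For part 2, the chain rule over decreasing $a$ identifies the sum with $I(W;U,G'\mid\theta,A,\Pi)$. Apply (F3) conditionally on $(\theta,A)$, including Alice's coins in her input. This bounds the sum by $I(W;U,G'\mid A)\le J$.

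For part 3, the rows are independent Gaussians. By convexity and the chain rule, the two sums are at most $I(U;\theta,W,A,\Pi)$ and $I(W;A,\Pi_1)$, respectively. Each is at most $J+H(\Pi)$. Adding an end marker to each phase gives a prefix-free encoding over five symbols. Hence $H(\Pi)\le(\mathbb E|\Pi|+2)\log5$. ∎

Define Bob's noisy partial sum and its density under $\rho$ by

$$
V_a=\sum_{b>a}u_bw_b^\top-G',
\qquad
F_a(u,V)=\mathbb E_{U^\circ\sim\rho}\Big[\varphi\Big(\sum_{b>a}u_b^\circ w_b^\top-V\Big)\,\Big|\,U^\circ_{<a}=U_{<a},\ u_a^\circ=u\Big].
$$

The function $F_a$ is positive, bounded and determined by $\Omega_a$. In particular, it does not depend on $w_a$.

Let $h$ be $F_a(u_a,V_a)$ times an independent uniform variable on $[0,1]$. Let $Q_a$ be the conditional law of $(V_a,h)$ given $(\Omega_a,u_a,w_a)$. Write $Q_a+D$ for its translate by a matrix $D$ in the first component.

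From now on, unconditional expectations also average over an independent uniform index $a\in[p]$. Put $\tau=\sqrt{J/p}$.

**Lemma D.3 (Commutator).** *Given $\Omega_a$, draw $u'\sim\alpha_a$ and $w'\sim\lambda_a$ independently of each other and of everything else. Put $\Delta=(u_a-u')(w_a-w')^\top$. Then*

$$
\mathbb E\,\mathrm{TV}(Q_a+\Delta,Q_a)\le12\tau.
$$

*Proof.* Condition on $(a,\Omega_a)$ and drop the index $a$. Let $\tau_1$ and $\tau_2$ be the conditional expectations of $\mathrm{TV}(\alpha^+,\rho_a)$ and $\mathrm{TV}(\lambda^+,\lambda)$. By Lemma D.2 and (F1), each has mean at most $\tau$.

Consider the following two maps on $(u,w,V,h,u',w')$:

$$
\begin{aligned}
\sigma_1(u,w,V,h,u',w')&=(u',w,V+(u-u')w^\top,h,u,w'),\\
\sigma_2(u,w,V,h,u',w')&=(u,w',V,h,u',w).
\end{aligned}
$$

*The first map.* Put

$$
Y=V+uw^\top=G-A-\sum_{b<a}u_bw_b^\top.
$$

Given $(\theta,W,G,A,\Pi)$, the law of $U$ is proportional to $\varphi(A+U^\top W-G)\rho(dU)$. Thus

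$$
\alpha^+(du)=\frac{F(u,Y-uw^\top)}{\bar F}\,\rho_a(du),
$$

where $\bar F$ is the normalizing constant. This law depends only on $(\Omega,w,Y)$. Given $(w,Y)$, the pair $(u,h)$ therefore has density

$$
\bar F^{-1}\,\mathbf 1\{0\le h\le F(u,Y-uw^\top)\}
$$

with respect to $\rho_a(du)\,dh$. Its distance from $\rho_a\otimes\mathrm{Unif}[0,\bar F]$ is exactly $\mathrm{TV}(\alpha^+,\rho_a)$.

It follows that the law of $(u,(w,Y,h))$ is within $\tau_1$ of a product $\rho_a\otimes\nu$. Also $\mathrm{TV}(\alpha,\rho_a)\le\tau_1$. So the law of $(u,(w,Y,h),u',w')$ is within $2\tau_1$ of $\rho_a\otimes\nu\otimes\rho_a\otimes\lambda$. In these coordinates, $\sigma_1$ only exchanges $u$ and $u'$. Hence it changes the law of the tuple by at most $4\tau_1$.

*The second map.* The triple $(u,V,h)$ is a function of $(\Omega,U,G')$ and an independent uniform variable. The law of $(w,(u,V,h))$ is therefore within $\tau_2$ of a product with first factor $\lambda$. Since $w'\sim\lambda$, the map $\sigma_2$ changes the law of the tuple by at most $2\tau_2$.

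*Composition.* Apply $\sigma_1,\sigma_2,\sigma_1,\sigma_2$ in this order. This restores $u,w,h,u',w'$ and replaces $V$ by

$$
V+(u-u')w^\top+(u'-u)w'^\top=V+\Delta.
$$

By the triangle inequality, the law changes by at most $8\tau_1+4\tau_2$. Since $(u,w,u',w')$ is unchanged, this distance equals the conditional mean of $\mathrm{TV}(Q+\Delta,Q)$. Taking expectations proves the lemma. ∎

Call $a$ *good* if $\mathrm{TV}(\lambda_a,\bar\lambda_a)\le1/8$. Goodness is determined by $(\theta,A,\Pi,W_{>a})$.

**Lemma D.4 (The second phase changes few rows).** *With probability at least $1-e^{-p/400}$, at least half of the indices are good.*

*Proof.* Let $\lambda$ and $\bar\lambda$ be the densities of $W$ given $(\theta,A,\Pi)$ and $(A,\Pi_1)$, respectively. Let $r=\Pr[\Pi_2\mid\theta,A,\Pi_1]$. Since $\theta$ is independent of $(W,A,\Pi_1)$, we have $\bar\lambda/\lambda\ge r$.

Integrating out $w_1,w_2,\dots,w_p$ in this order gives

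$$
\mathbb E_{W\sim\lambda}\prod_a\frac{\sqrt{\bar\lambda_a(w_a)/\lambda_a(w_a)}}{\mathrm{BC}(\lambda_a,\bar\lambda_a)}=1.
$$

The numerators multiply to $\sqrt{\bar\lambda/\lambda}\ge\sqrt r$. There are at most $5^q$ values of $\Pi_2$, so Cauchy–Schwarz yields

$$
\mathbb E\prod_a\mathrm{BC}(\lambda_a,\bar\lambda_a)^{-1}\le\mathbb E\,r^{-1/2}\le5^{q/2}.
$$

Every factor on the left is at least $1$. By (F2), a bad index contributes at least $e^{1/128}$. Markov's inequality bounds the probability of $p/2$ or more bad indices by $5^{q/2}e^{-p/256}\le e^{-p/400}$. ∎

Let $P_a$ and $P_a'$ be the projections that Lemma D.1 assigns to $\alpha_a$ and $\bar\lambda_a$. Define

$$
D_a=P_a^\perp SP_a'^\perp,\qquad
R_a^\pm=\frac{F_a(u_a,V_a\pm D_a)}{F_a(u_a,V_a)}.
$$

**Lemma D.5 (Invariance in unconstrained directions).** *For each sign,*

$$
\mathbb E\big[\mathbf 1\{a\text{ good}\}(1-R_a^\pm)_+\big]\le24\cdot84^2\,\tau.
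$$

*Proof.* Condition on $(a,j,\Omega_a,u_a,w_a)$ with $a$ good, and drop the index $a$. The independent variable $j$ does not affect $Q$.

Given $(\theta,U,W,A,\Pi)$, the matrix $G'$ is a nondegenerate Gaussian. Hence $Q$ has a density $\psi(V,h)$, which vanishes for $h>F(u,V)$. By Plancherel's theorem in $V$, there is a probability measure $\nu$ on $m\times m$ matrices such that

$$
\mathsf H(M):=\int\Big(\sqrt{\psi(V+M,h)}-\sqrt{\psi(V,h)}\Big)^2dV\,dh
=2\int\big(1-\cos\langle K,M\rangle\big)\,\nu(dK)
$$

for every $M$.

Fix $K$ and put $\omega=K^\top P^\perp e_j$. We apply Lemma D.1 first to $\alpha$ and then to $\lambda$, which is within $1/8$ of $\bar\lambda$. Together with (F4), this gives

$$
\begin{aligned}
\mathbb E_{u',w'}\big[1-\cos\langle K,\Delta\rangle\big]
&\ge\mathbb E_{w'}\big[1-|\hat\alpha(K(w-w'))|\big]\\
&\ge\tfrac1{42}\,\mathbb E_{w'}\min\big(1,\langle\omega,w-w'\rangle^2\big)\\
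&\ge\tfrac1{84}\big(1-|\hat\lambda(\omega)|\big)\\
&\ge\tfrac1{84\cdot42}\min\big(1,\|P'^\perp\omega\|^2\big)\\
&\ge84^{-2}\big(1-\cos\langle K,D\rangle\big).
\end{aligned}
$$

The last step uses $\langle K,D\rangle=\langle P'^\perp\omega,v\rangle$ and $\|v\|\le1$. Integrating against $\nu$ and using (F2), we obtain

$$
\mathsf H(\pm D)\le84^2\,\mathbb E_{u',w'}\mathsf H(\Delta)\le2\cdot84^2\,\mathbb E_{u',w'}\mathrm{TV}(Q+\Delta,Q).
$$

The conditional mean of $(1-R^\pm)_+$ is the $Q$-probability that $h>F(u,V\pm D)$. On that event $\psi(V\pm D,h)=0$, so its probability is at most $\mathsf H(\pm D)$. Lemma D.3 completes the proof. ∎

### D.2 Proof of Theorem 4.1

Fix $a$ and write $Z_a=\sum_{b\le a}u_bw_b^\top$. Integrating out the later rows in (5) gives

$$
\ell_M=\gamma(\mathcal U)\iint F_a(u_a,g-A-Z_a+M)\,\varphi(g)\,dg\,\rho(dU_{\le a}).
$$

For $M=0$, the normalized integrand is the posterior law of $(U_{\le a},G)$ given $\mathcal V=(\theta,j,W,A,\Pi)$.

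Put $E_a=S-D_a$. This matrix does not depend on $g$. For $M=\pm S$, substitute $g\mapsto g\mp E_a$ to get

$$
\frac{\ell_{\pm S}}{\ell_0}
=\mathbb E\left[R_a^\pm\exp\Big(\pm\frac{\langle G,E_a\rangle}{s^2}-\frac{\|E_a\|^2}{2s^2}\Big)\,\middle|\,\mathcal V\right].
$$

Averaging the two signs and using $\cosh\ge1$ shows that

$$
\Lambda\ge\mathbb E\big[\min(R_a^+,R_a^-)\,e^{-\|E_a\|^2/(2s^2)}\,\big|\,\mathcal V\big].
$$

Therefore, for every fixed $a$,

$$
(1-\Lambda)_+\le\mathbb E\left[(1-R_a^+)_++(1-R_a^-)_++\frac{\|E_a\|^2}{2s^2}\,\middle|\,\mathcal V\right]. \tag{7}
$$

The decomposition $E_a=P_aS+P_a^\perp SP_a'$ is orthogonal. Hence

$$
\|E_a\|^2\le\|P_ae_j\|^2+\|P_a'v\|^2.
$$

The index $j$ is independent of $P_a$. The vector $v$ is independent of $P_a'$, because $P_a'$ depends only on $(A,\Pi_1,W_{>a})$. Moreover, $\mathbb Evv^\top\preceq I/m$. Averaging over $a$ and using Lemmas D.1 and D.2 gives

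$$
\mathbb E\|E_a\|^2\le\frac{\mathbb E[\operatorname{rank}P_a+\operatorname{rank}P_a']}m
\le\frac{64\big(J+(\mathbb E|\Pi|+2)\log5\big)}{mp}. \tag{8}
$$

Since $\Lambda$ does not depend on $a$, Lemma D.4 implies

$$
\mathbb E(1-\Lambda)_+\le e^{-p/400}+2\,\mathbb E\big[\mathbf 1\{a\text{ good}\}(1-\Lambda)_+\big].
$$

Goodness of each index is determined by $\mathcal V$. We may therefore apply (7), followed by Lemma D.5 and (8). Finally, $J\ge\log2$ lets us absorb the terms $e^{-p/400}$ and $2\log5$ into the stated bound. ∎

## E Missing Proofs of the Lower Bounds

We first fix the constants. By (1), $m=O(k^5\mathcal L)$, so $k^2m^2\mathcal L=O(c_1^{12}d)$. For small $c_1$, this gives $s^{-2}\le m\le d/4$ and then $J\le3m^2\mathcal L$. Choose $c_1$ small enough, and then $C$ large enough, that

$$
160\le k\le N/4,\qquad p\ge d/2,\qquad q\ge d/4000,\qquad d\ge9\mathcal L,\qquad J\le\frac p{(40C_0k)^2}. \tag{9}
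$$

Note also that $d\ge k^{12}$.

For $x=(x_0,y,z)$ with $x_0>0$ and $\|y\|_1\le2kx_0$, define

$$
\mathrm{List}(x)=\{t:y_t>x_0/4\}.
$$

For all other $x$, let the list be empty. It always has at most $8k$ elements.

### E.1 Supporting Lemmas

**Lemma E.1 (Every classifier reveals the endpoint).** *With probability at least $19/20$, the instance satisfies Assumption 2.2 and every separating vector $x$ has $\pi_k\in\mathrm{List}(x)$.*

*Proof.* Write $\Gamma_i=G_i+G_i'$. Let $y^*$ be the indicator vector of $\{\pi_0,\dots,\pi_k\}$, and put $g=\sum_l\epsilon_l\Gamma_{i_l}^\top e_{j_l}$. Consider the event that:

- all entries of $W$ and the $U_i$ have magnitude at most $\sqrt d$;
- all entries of the $\Gamma_i$ have magnitude at most $1$;
- all entries of $g$ and the $\Gamma_iy^*$ have magnitude at most $\beta/2$.

The entries in the last item are conditionally Gaussian with variance at most $4ks^2$. There are at most $3nd^2$ conditions, and each fails with probability at most $2(nd)^{-9/2}$. So the event has probability at least $19/20$. Assume that it holds.

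No entry is clipped, and rounding gives

$$
\tilde A_i+\tilde U_i^\top\tilde W=M_i+\Gamma_i+\mathcal E_i, \tag{10}
$$

where each entry of $\mathcal E_i$ has magnitude at most $d^{-2}$. The coefficients in (3) and (4) are integers of magnitude at most $40kd^6\le d^7$. Every worker has at most $2d$ examples.

*Margin.* Take $x^*=(1,y^*,\tilde Wy^*)$, so that $\|x^*\|\le d^2$. Since $M_iy^*=0$, equation (10) gives

$$
\|(\tilde A_i+\tilde U_i^\top\tilde W)y^*\|_\infty\le\beta/2+(k+1)d^{-2}\le3\beta/4.
$$

Thus every left side in (3) and (4) is at least $1$ at $x^*$. Every example has norm at most $d^{15/2}$. The margin is therefore at least $d^{-10}$.

*Endpoint.* Let $x$ separate the data. The last constraints in (4) give $x_0>0$, so rescale to $x_0=1$. Then

$$
y_{\pi_0}>\tfrac12,\qquad\|y\|_1<k+4\le2k,\qquad\|z-\tilde Wy\|_\infty<d^{-4}.
$$

It follows that

$$
\|\mathcal E_iy+\tilde U_i^\top(z-\tilde Wy)\|_\infty\le2kd^{-2}+2d^{-5/2}\le\beta.
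$$

By (3) and (10), $\|(M_i+\Gamma_i)y\|_\infty<2\beta$. Take row $j_l$ for holder $i_l$, multiply it by $\epsilon_l$, and sum over $l$. The spike terms telescope, giving

$$
\tfrac12(y_{\pi_0}-y_{\pi_k})<2k\beta+\|g\|_\infty\|y\|_1\le3k\beta=\tfrac3{40}.
$$

Hence $y_{\pi_k}>1/4$. ∎

Now fix a deterministic protocol of cost

$$
b\le kNq/160. \tag{11}
$$

For each worker $i\le N$, cut its record into blocks of $q$ steps. A *visit* to $i$ occurs immediately before the first step of each block. The total number of visits is at most

$$
N+b/q\le kN/80. \tag{12}
$$

Let $T_0$ be the start of the protocol. Let $T_l$ be the first visit to $i_l$ after $T_{l-1}$, with $T_l=\infty$ if there is none. Between $T_{l-1}$ and $T_l$, link $i_l$ carries fewer than $q$ steps.

Let $\Theta$ consist of $W$ and all the indices $\pi_l,j_l,i_l$. Given $\Theta$, the workers are independent, and each can be generated sequentially from its likelihood $\ell$ in (5). First draw $A_i$ with density $\ell(\cdot,\varnothing)$. Then answer each request with bit $t$ with probability

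$$
\ell(A_i,\Pi t)/\ell(A_i,\Pi),
$$

where $\Pi t$ is the current record extended by that answer. In the *real run*, holder $i_l$ uses $\ell=(\ell_{S_l}+\ell_{-S_l})/2$, and the other workers in $[N]$ use $\ell_0$. Worker $n$ is determined by $\Theta$.

Define the *lazy run* in the same way, with one change. Holder $i_l$ uses $\ell_0$ to draw $A_{i_l}$ and to answer until $T_l$. At $T_l$ it switches to $(\ell_{S_l}+\ell_{-S_l})/2$. This is well defined, because both likelihoods are positive exactly when $\gamma(\mathcal U)>0$.

Let $\mathcal R_l$ be the variant in which only holders $i_1,\dots,i_{l-1}$ ever switch. It can be coupled to agree with the lazy run until $T_l$. Given $\mathcal R_l$ and $i_1,\dots,i_{l-1}$, the holder $i_l$ is uniform among at least $N/2$ workers. Moreover, $\mathcal R_l$ is independent of $\pi_l$.

**Lemma E.2 (The two runs are close).** *The laws of $(\Theta,A_1,\dots,A_N,\text{transcript})$ in the real and lazy runs are within $1/20$ in total variation.*

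*Proof.* Let $\Pi^l$ be the record of link $i_l$ at $T_l$, or its final record if $T_l=\infty$. Let $\Lambda_l$ be the ratio (5) for $S_l$ at $(A_{i_l},\Pi^l)$.

The answer probabilities before each switch telescope, and those after it are the same in both runs. So the density of the real run with respect to the lazy run is $\prod_l\Lambda_l$. Their distance is

$$
\mathbb E_{\mathrm{lazy}}\Big(1-\prod_l\Lambda_l\Big)_+\le\sum_l\mathbb E_{\mathrm{lazy}}(1-\Lambda_l)_+.
$$

Fix $l$ and condition on the identities of the holders. The lazy run stopped at $T_l$ is an instance of the experiment in Section 4:

- Bob is worker $i_l$, who behaves as if there were no spike.
- Alice uses $W$ and private coins to simulate the server and all other workers.
- The first phase ends at $T_{l-1}$, or when the protocol stops if $T_{l-1}=\infty$.
- We take $\theta=(\pi_{l-1},\pi_l)$ and $j=j_l$.

Alice does not use $\theta$ in the first phase and never uses $j_l$. The second phase has at most $q$ steps.

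The coupling with $\mathcal R_l$ gives $\mathbb E|\Pi^l|\le2b/N\le kp$. Apply Theorem 4.1 and average over the holders. By (1) and (9),

$$
\mathbb E_{\mathrm{lazy}}(1-\Lambda_l)_+\le C_0\Big(\frac1{40C_0k}+\frac{2k}{s^2m}\Big)\le\frac1{20k}.
$$

Summing over $l$ proves the lemma. ∎

**Lemma E.3 (The lazy run misses the endpoint).** *In the lazy run, $\Pr[\pi_k\in\mathrm{List}(\hat x)]\le3/20$.*

*Proof.* Call level $l$ *fast* if $T_l$ is among the first $N/40$ visits after $T_{l-1}$. In $\mathcal R_l$, these visits involve at most $N/40$ workers. Since $i_l$ is conditionally uniform among at least $N/2$ workers, level $l$ is fast with probability at most $1/20$.

If $T_k<\infty$, then (12) forces at least $k/2$ levels to be fast. Markov's inequality gives $\Pr[T_k<\infty]\le1/10$.

If $T_k=\infty$, the output agrees with that of $\mathcal R_k$. The output of $\mathcal R_k$ is independent of $\pi_k$, so its list contains $\pi_k$ with probability at most $8k/m\le1/20$. Adding the two bounds proves the claim. ∎

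### E.2 Proof of Theorem 3.1

Suppose a protocol separates and its cost satisfies (11). By Lemma E.1,

$$
\Pr[\pi_k\in\mathrm{List}(\hat x)]\ge\tfrac{19}{20}\cdot\tfrac23>\tfrac35.
$$

Fix its coins so that this inequality still holds. Lemmas E.2 and E.3 bound the same probability by $1/20+3/20=1/5$, a contradiction. Hence, by (1) and (9), the cost exceeds

$$
\frac{kNq}{160}\ge c\,\frac{nd^{13/12}}{\log^{1/4}(nd)}.\qquad∎
$$

### E.3 Proof of Corollary 3.3

Given an instance with $n'$ workers, let each worker simulate $B+1$ copies of itself. Give any remaining workers empty data sets. An output that is correct for all but $B$ workers is correct for at least one copy of every original worker. It therefore separates the original data. Naming the copy addressed in each step multiplies the cost by $O(\log(B+2))$. Theorem 3.1 now applies. ∎

### E.4 Proof of Theorem 3.4

Multiply the unit vector in Assumption 2.2 by $d^{10}\log(16nd)$. At the resulting point, the logistic part of $f$ and the regularizer are each at most $1/(16nd)$. Hence $\min f\le1/(8nd)$.

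By strong convexity, $f(x)-\min f\le\|\nabla f(x)\|^2/(2\mu)$. So the second guarantee implies the first. By Markov's inequality, with probability at least $2/3$,

$$
f(\hat x)\le\min f+3\varepsilon\le\frac1{4nd}<\frac{\log2}{2nd}.
$$

A single example with $\langle\xi,\hat x\rangle\le0$ would contribute at least $\log2/(2nd)$ to $f(\hat x)$. Thus the protocol separates, and Theorem 3.1 gives the bound. ∎
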